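# The cost of spare factors in group-regularized factorization of bidimensionally linked matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** GL-BIDIFAC+ decomposes a $p\times q$ array of linked matrices into low-rank modules by placing group lasso penalties on two factor matrices with $d$ columns, where $d$ is meant to be only an upper bound on the rank. Under nuclear norm penalization, global minimizers attain the minimax rate however large this bound is. We show that global minimizers of the GL-BIDIFAC+ objective do not, and we determine the loss. For rank-one signals, equal group sizes and Gaussian noise, the worst-case squared error under the best possible tuning is $\min\{d,\min(p,q)^{1/3}\}$ times the minimax rate, up to universal constants. Under the recommended tuning, one spare column raises this factor to $\min(p,q)$, which is the error of analyzing each block separately. Spare columns also split modules. A noiseless module of rank $r$ can be fitted with rank $r\min(p,q)$, and never more. With equal group sizes, a rank-one module with power-law strengths is fitted with at least logarithmic rank. Finally, restricting to $d$ columns raises the minimum objective for rank-one data by a factor of at most $32\min(p,q)^{1/(5d)}$, and this exponent is sharp.

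*Keywords*: bidimensional linked matrix factorization; group lasso; minimax rate; overparameterization; rank selection.

## 1 Introduction

Studies that measure several omics platforms on several cohorts produce matrices linked along both rows and columns. A common way to summarize them is as a sum of low-rank *modules*, each supported on some of the platforms and some of the cohorts. BIDIFAC and BIDIFAC+ (Park and Lock, 2020; Lock et al., 2022) fit this model with one nuclear norm penalty per candidate module, and the number of candidates is exponential in the number of groups.

Park and MacDonald (2026) avoid this enumeration. Their method, GL-BIDIFAC+, fits one factorization $UV^\top$ with $d$ columns, applies a group lasso penalty to every column, and reads the modules from the supports. Unneeded columns are supposed to be shrunk to zero, and the authors report little sensitivity to an overly large $d$. Their theory treats a single update of one factor. It leaves open what the objective itself does with columns that the signal does not need.

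We study this for the simplest signal, a single module, through three questions.

Q1. How much estimation error do spare columns cause, and can tuning remove it?

Q2. Can one module be returned as many?

Q3. How large must $d$ be before further columns stop lowering the objective substantially?

Each answer depends on the smaller of the two numbers of groups, so these effects are specific to bidimensional data. For $q\le p$ and groups of size $M$, the answer to Q1 is as follows.

| Estimator | Worst-case squared error, rank-one signals |
|---|---|
| Minimax rate | $Mp$ |
| Best tuning, any $d$ | $Mp\,\min(d,q^{1/3})$ |
| Recommended tuning, $d=1$, balanced signals | $O(Mp)$ |
| Recommended tuning, $2\le d\le cq$, balanced signals | $Mpq$ |

Section 2 defines the estimator and Section 3 reviews related methods. Section 4 states the results and Section 5 discusses their scope. Proofs are in the supplementary materials.

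**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letters $c,C$ denote positive universal constants that may change between occurrences. Constants written $c_\gamma,C_\gamma$ may depend on $\gamma$.

## 2 Setup

We observe all entries of $Y=S+E\in\mathbb R^{m\times n}$. The rows are partitioned into groups $\mathcal G_1,\dots,\mathcal G_p$ of sizes $m_i$, and the columns into groups $\mathcal H_1,\dots,\mathcal H_q$ of sizes $n_j$. The $(i,j)$ block of a matrix $A$ is $A_{ij}$. Transposing if necessary, **we assume $q\le p$**.

Given positive weights, put $\|u\|_{\mathcal G}=\sum_i\omega_i\|u_{\mathcal G_i}\|_2$ and $\|v\|_{\mathcal H}=\sum_j\omega_j'\|v_{\mathcal H_j}\|_2$. All weights equal one except in Proposition 3. The non-adaptive GL-BIDIFAC+ objective is

$$
\tfrac12\|Y-UV^\top\|_F^2+\lambda\sum_{l=1}^d\big(\|u_l\|_{\mathcal G}+\|v_l\|_{\mathcal H}\big). \tag{1}
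$$

The original form has two parameters $\lambda_U,\lambda_V$. Multiplying it by $mn$ and rescaling $U$ against $V$ gives (1) with $\lambda=mn\sqrt{\lambda_U\lambda_V}$.

A *fit* is a matrix $\widehat S=\widehat U\widehat V^\top$ for which $(\widehat U,\widehat V)$ is a global minimizer of (1). Its *modules* are the classes of nonzero factors $\hat u_l\hat v_l^\top$ having the same active row and column groups.

Call $t_l=(\|u_l\|_{\mathcal G}\|v_l\|_{\mathcal H})^{1/2}$ the *cost* of a factor, and define

$$
\Phi_d(A)=\min\Big\{\sum_{l=1}^d t_l: A=\sum_{l=1}^d u_lv_l^\top\Big\},\qquad \Phi(A)=\inf_d\Phi_d(A),
$$

with $\Phi_d(A)=\infty$ if $\operatorname{rank}(A)>d$. Balancing the two sides of each factor shows that the fits are the minimizers of $\frac12\|Y-A\|_F^2+2\lambda\Phi_d(A)$.

Our probabilistic statements use the following design.

**Assumption 1.**

1. *Equal groups.* All groups have size $M\ge\log p$, so $m=Mp$ and $n=Mq$. Also $1\le d\le n$.
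2. *Gaussian noise.* The entries of $E$ are independent $\mathcal N(0,1)$.

For equal groups, the tuning recommended by Park and MacDonald (2026, Section 4.2) is

$$
\lambda=2w\sqrt{\|S\|},\qquad w^2=\big(\sqrt M+\sqrt{\log (pd)}\big)\big(\sqrt M+\sqrt{\log (qd)}\big). \tag{2}
$$

Under Assumption 1 we have $\sqrt M\le w\le3\sqrt M$. For unequal groups, their recommendation is

$$
\lambda=2\sqrt{\|S\|},\qquad \omega_i=\sqrt{m_i}+\sqrt{\log(pd)},\qquad \omega'_j=\sqrt{n_j}+\sqrt{\log(qd)}. \tag{3}
$$

## 3 Related methods

### 3.1 Penalties without groups

When $p=q=1$, we have $\Phi(A)=\sum_k\sigma_k(A)^{1/2}$ (Fan et al., 2019). The fit then thresholds singular values, and its rank is at most that of $Y$. Chen et al. (2026) give error bounds for critical points of such factorized Schatten penalties.

For the nuclear norm, Zhang (2026) proves under a sharp restricted isometry condition that every global minimizer attains the minimax rate, with constants independent of the search rank. McRae (2024) bounds the rank of the convex solution. Our results show that neither conclusion carries over once both sides are grouped.

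### 3.2 Sparsity penalties on the factors

For (1), Proposition 4 of Park and MacDonald (2026) shows that one update of $U$ recovers the correct support when $V$ is close to the truth and has nearly orthogonal columns. That statement is local and is consistent with ours.

Bach et al. (2008) show that *squared* $\ell_1$ penalties on both factors, with unrestricted $d$, reduce to entrywise soft thresholding. That penalty gives no reward for sharing a factor between blocks. The unsquared penalty in (1) does, and the question is whether the reward is large enough. Cohen and Leplat (2024) study the balancing step behind $\Phi_d$ for general scale-invariant models. Lower bounds for simultaneously sparse and low-rank estimation are known for convex penalties (Richard et al., 2014; Oymak et al., 2015), but they do not apply to $\Phi_d$.

We borrow three classical ideas: Stechkin's bound on the tail of a sorted sequence, Sudakov's inequality, and approximation on a hyperbolic cross (see Dũng et al., 2018).

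## 4 Theoretical analysis

### 4.1 Estimation error

Under Assumption 1, the minimax squared error over rank-one matrices has order $m$ (Candès and Plan, 2011), and the rank-one truncated SVD attains it. Define

$$
\lambda_0=p^{1/2}M^{3/4}.
$$

**Proposition 1 (Best possible tuning).** *There are universal constants $C_1,\varepsilon>0$ such that, under Assumption 1, the following hold with probability at least $1-Ce^{-cM}$.*

1. *For every rank-one $S$ and every $d$, all fits with $\lambda=C_1\lambda_0$ satisfy $\|\widehat S-S\|_F^2\le Cmq^{1/3}$. All fits with $\lambda=0$ satisfy $\|\widehat S-S\|_F^2\le Cmd$.*
2. *Let $q\ge C$ and $S=\theta ab^\top$, where $\|a_{\mathcal G_i}\|_2=p^{-1/2}$ and $\|b_{\mathcal H_j}\|_2=q^{-1/2}$ for all $i,j$, and*
$$\theta^2=\varepsilon^2\,m\min(d,q^{1/3}).$$
*Then, simultaneously for all $\lambda\ge0$, every fit satisfies $\|\widehat S-S\|_F>\theta/2$.*

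The two parts match up to constants, and the lower bound covers any tuning rule, including one that knows $S$ and $E$. For $d\le q^{1/3}$, the penalty therefore gives no worst-case improvement in rate over an unpenalized rank-$d$ SVD. For larger $d$, it misses a homogeneous global module whose strength is of order $q^{1/6}$ times the spectral threshold.

The exponent comes from competition between signal and noise. Fitting one column of $E$ lowers the loss by about $m$ at cost $(pm)^{1/4}$. Fitting the module lowers it by about $\theta^2$ at cost $(\theta^2pq)^{1/4}$. The gains per unit cost agree at $\theta^2=mq^{1/3}$.

The recommended tuning grows with the signal, and this causes a second and larger effect.

**Proposition 2 (Recommended tuning).** *Let $S=\theta ab^\top$ with $\theta>0$ and unit vectors $a,b$. Let $\chi=\max(\|a\|_{\mathcal G}/\|b\|_{\mathcal H},\ \|b\|_{\mathcal H}/\|a\|_{\mathcal G})$. Let $E$ be any matrix, $w>0$ any number, and $\lambda=2w\sqrt\theta$.*

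1. *If $d=1$, every fit satisfies $\|\widehat S-S\|_F\le 2\sqrt2\,\|E\|+24w\sqrt{\chi p}$.*
2. *For any $d$, every fit satisfies $\|\widehat S-S\|_F\le2\sqrt{d+1}\,\|E\|+8w\sqrt{pq}$.*
3. *Let $q\ge2$ and $\kappa=w\sqrt{(p-1)(q-1)}/20$. There is an $S$ with $\chi\le10$ such that, whenever $d\ge2$ and $\sqrt{d+1}\,\|E\|\le\kappa$, every fit satisfies $\|\widehat S-S\|_F>\kappa/4$.*

Call a signal *balanced* if $\chi\le10$. Under Assumption 1 and (2), with high probability, the worst squared error over balanced signals is $O(Mp)$ for $d=1$. It has exact order $Mpq$ for $2\le d\le cq$. A separate rank-one SVD of each block already achieves $O(Mpq)$, so one spare column can remove the entire gain in rate from integration.

This error is a bias. The second column lets the fit drop the blocks where weak row groups meet weak column groups. These blocks carry little of the squared norm but most of the penalty.

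Since $E$ is arbitrary in Proposition 2, it may contain a second module with singular value between $C\sqrt m$ and $c\sqrt{mq}$. The same error then occurs when $d=2$ is the true rank.

### 4.2 Splitting of modules

The same mechanism can act at many scales at once.

**Proposition 3 (Rank of the fit).** *Let $\lambda>0$ and $\operatorname{rank}(Y)=r$, with any positive weights.*

1. *Every fit has rank at most $rq$. If $r=1$, no two nonzero factors belong to the same module.*
2. *For all $r$, $q\le p$ and $d\ge rq$, there are group sizes and a matrix $Y=S$ such that $S$ and all its blocks have rank $r$, while every fit under (3) has rank exactly $rq$.*

The signal in part 2 is a single global module satisfying the rank additivity condition of Park and MacDonald (2026). For $r=1$ it is returned as at least $q$ modules. That example uses very unequal group sizes, but splitting also occurs with unit weights and a natural signal.

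**Proposition 4 (Power-law modules).** *Let $p=q$, $\lambda,\rho>0$ and $1/3<\gamma<1$. Let $S=\rho\,xy^\top$, where $\|x_{\mathcal G_i}\|_2$ and $\|y_{\mathcal H_i}\|_2$ lie in $[i^{-\gamma},2i^{-\gamma}]$ for all $i$. Put*

$$
K=(\rho^3/\lambda^2)^{1/(3\gamma-1)},\qquad L=\log_2\min(K,p^2/K).
$$

*Suppose that $L\ge C_\gamma$, that $d\ge1+\log_2p$, and that*

$$
\langle E,A\rangle\le\tfrac18\|A\|_F^2+\tfrac\lambda2\Phi(A)\quad\text{for all }A. \tag{4}
$$

*Then every fit has rank at least $c_\gamma L$. If $E=0$ and $\|x_{\mathcal G_i}\|_2=2^{-\gamma\lfloor\log_2i\rfloor}$, the rank is also at most $1+\log_2p$.*

Condition (4) holds when $E=0$, and Proposition 3 then gives at least $c_\gamma L$ distinct modules. Under Assumption 1, it holds with probability at least $1-Ce^{-cM}$ once $\lambda\ge C\lambda_0$, by Lemma 2 and Young's inequality.

For example, take Assumption 1, the tuning (2), $\gamma>2/3$, and $\rho=\sqrt M\,p^{\delta}$ with $1<\delta<3\gamma-1$. Then $\lambda\asymp M^{3/4}p^{\delta/2}\gg\lambda_0$ and $K\asymp p^{2\delta/(3\gamma-1)}$, so the rank of every fit grows at least like $\log p$. This happens although the signal in each row group and each column group exceeds the group lasso threshold $w$ by a factor of order at least $p^{\delta-\gamma}$.

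### 4.3 Dependence of the objective on $d$

Let $F_d^*$ be the minimum of (1), and let $F_\infty^*=\inf_dF_d^*$.

**Proposition 5 (Price of a cap on $d$).** *For all $q\le p$ and $d\ge1$,*

$$
\frac{q^{1/(5d)}}{80(d+1)}\ \le\ \sup_{\operatorname{rank}(Y)=1,\ \lambda>0}\ \frac{F_d^*}{F_\infty^*}\ \le\ 32\,q^{1/(5d)}.
$$

Thus $\log q$ columns always come within a constant factor of the unrestricted minimum for rank-one data, while no fixed number of columns does.

## 5 Discussion

For the objective (1), the latent dimension acts as a regularization parameter. Without groups, or with groups on one side only, a suitable penalty makes spare columns harmless for rank-one signals. With groups on both sides, the loss is unavoidable. The signal-independent choice $\lambda\asymp\lambda_0$ limits it to a factor $q^{1/3}$, whereas the recommended tuning allows a factor $q$.

These results do not contradict the reported behavior of the alternating algorithm. For $\lambda>0$, a minimizer padded with zero columns remains a local minimizer, because a small new factor changes the loss at second order and the penalty at first order. The algorithm may therefore stop at a point that is statistically better than the global minimum. In that case, choosing among restarts by objective value can make the estimate worse.

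The error bounds concern rank-one signals and non-adaptive weights, and they are informative only when both $p$ and $q$ are large. They do not assess the TCGA analysis of Park and MacDonald (2026), which has four platforms. We have not determined the worst-case error at higher rank, or the largest number of modules that rank-one data can produce under unit weights.

## References

Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57.

Chen, Y., Sun, D., and Zhang, L. (2026). Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization. arXiv:2606.29973.

Cohen, J. E. and Leplat, V. (2024). Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517.

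Dũng, D., Temlyakov, V., and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Fan, J., Ding, L., Chen, Y., and Udell, M. (2019). Factor group-sparse regularization for efficient low-rank matrix recovery. *NeurIPS*.

Lock, E. F., Park, J. Y., and Hoadley, K. A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. *Annals of Applied Statistics*, 16.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 61.

Park, J. Y. and Lock, E. F. (2020). Integrative factorization of bidimensionally linked matrices. *Biometrics*, 76.

Park, J. Y. and MacDonald, P. W. (2026). Group-regularized matrix factorization for fast and reliable module discovery in pan-omics pan-cancer studies. arXiv:2608.04826.

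Richard, E., Obozinski, G., and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

# Supplementary materials

## A Technical proofs

Throughout, $\Delta=\widehat S-S$, $\Sigma=\Phi_d(\widehat S)$, and

$$
\|A\|_\square=\sum_{i,j}\omega_i\omega_j'\|A_{ij}\|_*.
$$

A factor of cost $t$ has $\|uv^\top\|_\square=t^2$. Comparing a fit with any $Z$ of rank at most $d$ gives

$$
\tfrac12\|\widehat S-Z\|_F^2+2\lambda\Sigma\le\langle Y-Z,\widehat S-Z\rangle+2\lambda\Phi_d(Z). \tag{5}
$$

Lemmas 1 and 2 are stated and proved in Section A.6.

### A.1 Proof of Proposition 1

Work on the event of Lemma 2.

**Upper bound.** For $\lambda=0$, (5) with $Z=S$ gives $\|\Delta\|_F\le2\sqrt{d+1}\|E\|\le C\sqrt{md}$.

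Now let $\lambda=C_1\lambda_0$. Order the factors of $\widehat S$ so that $t_1\ge t_2\ge\cdots$, and put $s=\sum_{l\ge2}t_l$. Then $\|\widehat S\|_\square\le t_1^2+t_1s\le(t_1+s/2)^2$. By Lemma 1.2,

$$
\Phi_d(S)-\Sigma\le \|S\|_\square^{1/2}-\|\widehat S\|_\square^{1/2}-\tfrac s2\le(pq)^{1/4}\|\Delta\|_F^{1/2}-\tfrac s2 .
$$

The matrix $\Delta$ is the sum of $\hat u_1\hat v_1^\top-S$, which has rank at most two, and a matrix $B$ with $\Phi(B)\le s$. Lemma 2.1 and Young's inequality give

$$
\langle E,\Delta\rangle\le\tfrac14\|\Delta\|_F^2+Cm+C_1\lambda_0s
$$

for a universal constant, which we take as $C_1$. Insert both bounds in (5) with $Z=S$. The terms in $s$ cancel, leaving

$$
\tfrac14\|\Delta\|_F^2\le Cm+2\lambda(pq)^{1/4}\|\Delta\|_F^{1/2}.
$$

Hence $\|\Delta\|_F^2\le C\{m+\lambda_0^{4/3}(pq)^{1/3}\}\le Cmq^{1/3}$.

**Lower bound.** Put $k=\min(d,q^{1/3})$, and suppose that some fit has $\|\Delta\|_F\le\theta/2$. We construct a matrix with smaller loss and no larger penalty.

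Since $a^\top\widehat Sb\ge\theta/2$, Lemma 1 gives $\Sigma^2\ge\|\widehat S\|_\square\ge\sqrt{pq}\,\theta/2$. Let $x=\Sigma/(pm)^{1/4}$, so that $\lambda_0\Sigma=mx$. Then

$$
x^2\ge\varepsilon\sqrt{kq}/2\ge\varepsilon k^2/2 .
$$

In particular, $x\ge1$ when $q\ge4/\varepsilon^2$.

Let $G(A)=\langle Y,A\rangle-\frac12\|A\|_F^2$ be the reduction in loss achieved by $A$. We have $G(\widehat S)\le\theta^2/2+\langle E,\widehat S\rangle$ and $\|\widehat S\|_F\le3\theta/2$. Bound the noise term once by $\sqrt d\,\|E\|\|\widehat S\|_F$ and once by Lemma 2.2. This gives

$$
G(\widehat S)\le\tfrac12\varepsilon^2km+Cm\min\big(\varepsilon\sqrt{dk},\ \varepsilon^{2/3}x^{2/3}k^{1/3}\big)\le C\sqrt\varepsilon\,m\min(d,x),
$$

where the last step uses $k\le d$, $k\le x\sqrt{2/\varepsilon}$ and $\varepsilon\le1$.

Each column of $S$ has norm at most $\theta/\sqrt q\le\varepsilon\sqrt m$. For $\varepsilon\le1/4$, Lemma 2.3 therefore shows that each column of $Y$ has norm at least $\sqrt m/2$. Let $j=\min(d,\lfloor x\rfloor)$. Let $Z$ consist of the first $j$ columns of $Y$, each rescaled to norm $\sqrt m/2$, and zeros elsewhere. Using one factor per column,

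$$
\Phi_d(Z)\le j(pm)^{1/4}\le\Sigma,\qquad G(Z)\ge jm/8\ge m\min(d,x)/16.
$$

For a small universal $\varepsilon$ we have $G(Z)>G(\widehat S)$. This contradicts optimality for every $\lambda\ge0$. $\diamond$

### A.2 Proof of Proposition 2

By (5) with $Z=S$,

$$
\tfrac12\|\Delta\|_F^2\le\sqrt{d+1}\,\|E\|\|\Delta\|_F+4w\sqrt\theta\,\{\Phi_d(S)-\Sigma\}. \tag{6}
$$

**Part 1.** Write $\alpha=\|a\|_{\mathcal G}\le\sqrt p$, $\beta=\|b\|_{\mathcal H}$ and $\delta=\|\Delta\|_F/\theta$, so that $\Phi_1(S)^2=\theta\alpha\beta$. Since $\widehat S$ has rank at most one,

$$
\Sigma^2\,|a^\top\widehat Sb|=\|\widehat Sb\|_{\mathcal G}\,\|\widehat S^\top a\|_{\mathcal H}\ge\theta^2(\alpha-\delta\sqrt p)_+(\beta-\delta\sqrt q)_+ .
$$

Also $|a^\top\widehat Sb|\le\theta(1+\delta)$. Thus $\Sigma^2/\Phi_1(S)^2\ge1-\delta(\sqrt p/\alpha+\sqrt q/\beta+1)$. Using $1-\sqrt z\le(1-z)_+$ and $1\le\sqrt p/\alpha$, we get $\Phi_1(S)-\Sigma\le3\delta\sqrt{\theta\chi p}$. Substituting in (6) proves the claim.

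**Part 2.** Lemma 1 gives $\Sigma^2\ge\Phi_d(S)^2-\sqrt{pq}\|\Delta\|_F$ and $\Phi_d(S)\ge\sqrt\theta$. Hence $\Phi_d(S)-\Sigma\le\sqrt{pq/\theta}\,\|\Delta\|_F$, and (6) applies again.

**Part 3.** Let $S=\rho xy^\top$, where

$$
\|x_{\mathcal G_1}\|_2=\|y_{\mathcal H_1}\|_2=1,\qquad\|x_{\mathcal G_i}\|_2=\frac9{p-1},\qquad\|y_{\mathcal H_j}\|_2=\frac9{q-1}\qquad(i,j\ge2),
$$

and $\rho=\kappa\sqrt{(p-1)(q-1)}/81$. Then $\theta\ge\rho$ and $\chi\le\sqrt{82}$.

Let $D$ be the restriction of $S$ to the blocks with $i,j\ge2$. It has rank one, $\|D\|_F=\kappa$ and $\|D\|_\square=81\rho$. The matrix $S-D$ is the sum of its first row group and the rest of its first column group, so $\Phi_d(S-D)\le(\sqrt{10}+3)\sqrt\rho$.

Suppose that $\|\Delta\|_F\le\kappa/4$. Lemma 1, applied to the blocks with $i,j\ge2$, gives $\Sigma^2\ge\frac34\cdot81\rho$. Therefore $\Sigma-\Phi_d(S-D)\ge1.6\sqrt\rho$. Comparing the objective at $\widehat S$ and at $S-D$ gives

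$$
3.2\lambda\sqrt\rho\le\tfrac12\kappa^2+\langle E,D\rangle+\langle E,\Delta\rangle\le\Big(\tfrac12+\tfrac1{\sqrt3}+\tfrac14\Big)\kappa^2<1.4\kappa^2 .
$$

The left side is at least $6.4w\rho=(128/81)\kappa^2>1.5\kappa^2$, a contradiction. $\diamond$

### A.3 Proof of Proposition 3

**Part 1.** Let $\Pi$ be the block diagonal orthogonal projection whose $j$th block projects onto the row space of $Y_{:,\mathcal H_j}$. Since $Y\Pi=Y$, replacing $V$ by $\Pi V$ does not increase the loss. It strictly lowers the penalty unless $\Pi V=V$. Hence $\operatorname{rank}(\widehat S)\le\operatorname{rank}(\Pi)\le rq$. The analogous projection argument applies to $U$.

If $r=1$, it follows that in each group the subvectors of all factors are multiples of one fixed vector. Suppose two nonzero factors have the same active groups. Rotate the two columns of $U$ and the two columns of $V$ through the same small angle $\phi$. This preserves $UV^\top$, the zero pattern, and the signs of the nonzero multiples. The penalty on the two factors is therefore $c_1\cos\phi+c_2\sin\phi$ with $c_1>0$. This function has no local minimum at zero, a contradiction.

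**Part 2.** Fix $r,p,q,d$ and let the integer $N$ tend to infinity. Take $m_i=N^{2i}$ and $n_j=N^{2j}$, so that $\omega_i\sim N^i$ and $\omega_j'\sim N^j$. Let $S_{ij}=\rho X_iW_j^\top$, where $X_i$ and $W_j$ have $r$ orthonormal columns and $\rho=N^{(2q+3)/4}$.

Dividing $Y$ by $\rho$ and $\lambda$ by $\rho^{3/2}$ divides every fit by $\rho$. After this rescaling, the blocks of $S$ have squared Frobenius norm $r$, and $\lambda\asymp N^{-(2q+3)/4}$.

Let $Z$ be the restriction of $S$ to the blocks with $i+j\le q+1$. It has $rq$ nonzero singular values, which do not depend on $N$. Using $r$ factors for each of the first $q$ row groups gives $\Phi_d(Z)=O(N^{(q+1)/2})$, so $\lambda\Phi_d(Z)\to0$.

Comparison with the zero matrix gives $\Sigma=O(1/\lambda)$. For $i+j\ge q+2$, Lemma 1.1 then gives

$$
\|\widehat S_{ij}\|_*\le\Sigma^2/N^{q+2}=O(N^{-1/2}).
$$

On these blocks, $\widehat S$ and $Z$ have the same loss up to $o(1)$. Comparison with $Z$ forces the loss of $\widehat S$ on the other blocks to tend to zero. Thus $\|\widehat S-Z\|_F\to0$ uniformly over fits, and $\operatorname{rank}(\widehat S)\ge rq$ for large $N$. $\diamond$

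### A.4 Proof of Proposition 4

Rescale as in Section A.3 so that $\rho=1$; this preserves (4). Then $\lambda=K^{(1-3\gamma)/2}$. Put $T=K^{(1-\gamma)/2}$. In this proof, implicit constants depend only on $\gamma$.

**Step 1: tiles.** Let $P=\lfloor\log_2p\rfloor$. For $0\le\alpha<P$, let tier $\alpha$ contain the groups with $2^\alpha\le i<2^{\alpha+1}$, and extend the last tier to $p$. A *tile* $\tau=(\alpha,\beta)$ is the product of a row tier and a column tier. Its *level* is $s=\alpha+\beta-\lfloor\log_2K\rfloor$. The number $n_s$ of tiles at level $s$ satisfies $|n_s-L|\le|s|+3$.

Write $A^\tau$ for the restriction of $A$ to $\tau$. At level $s$,

$$
\|S^\tau\|_F^2\asymp\lambda T\,2^{(1-2\gamma)s},\qquad\|S^\tau\|_\square\asymp T^22^{(1-\gamma)s},\qquad\max_{(i,j)\in\tau}\|S_{ij}\|\asymp\frac\lambda T\,2^{-\gamma s}.
$$

Let $\mu_\tau=\langle S^\tau,\widehat S^\tau\rangle/\|S^\tau\|_F^2$ and $\bar\mu_\tau=\min(|\mu_\tau|,2)$. Lemma 1.3 gives $|\mu_\tau|\lesssim T^{-2}2^{-(1-\gamma)s}\|\widehat S^\tau\|_\square$. Tiles at one level have disjoint rows and disjoint columns, so Lemma 1.1 gives

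$$
\sum_{\text{level }s}|\mu_\tau|^{1/2}\lesssim2^{-(1-\gamma)s/2}\,\Sigma/T. \tag{7}
$$

**Step 2: comparison with a staircase.** Let $h$ be a positive integer, chosen below, and assume $L\ge2(h+3)$. Let $Z$ be the restriction of $S$ to the levels $s\le-h$.

Use one factor for each row tier of $Z$. Its cost is $\lesssim T2^{(1-\gamma)s/2}$, where $s$ is the highest level kept in that tier. This level is $-h$ for $n_{-h}$ tiers, and it takes distinct smaller values on the other nonzero tiers. Consequently,

$$
\lambda\Phi_d(Z)\lesssim2^{(1-3\gamma)h/2}Q,\qquad Q:=\sum_{\text{level }-h}\|S^\tau\|_F^2 .
$$

By (7) and $\bar\mu_\tau\le(2|\mu_\tau|)^{1/2}$, we also have

$$
\sum_{s>h}\ \sum_{\text{level }s}\bar\mu_\tau\|S^\tau\|_F^2\lesssim2^{(1-3\gamma)h/2}\lambda\Sigma .
$$

The implicit constants do not depend on $h$. Since $\gamma>1/3$, we can fix $h$, depending only on $\gamma$, so that $\frac52\lambda\Phi_d(Z)\le Q/8$ and the last sum is at most $\lambda\Sigma/2$.

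Put $D=\widehat S-Z$. At levels above $-h$ we have $\|D^\tau\|_F^2\ge\mu_\tau^2\|S^\tau\|_F^2$. Since $\mu_\tau-\mu_\tau^2/8\le\bar\mu_\tau$,

$$
\langle S-Z,D\rangle\le\tfrac18\|D\|_F^2+\sum_{s>-h}\ \sum_{\text{level }s}\bar\mu_\tau\|S^\tau\|_F^2 .
$$

Combining this with (4), (5) and $\Phi(D)\le\Sigma+\Phi_d(Z)$ yields

$$
\tfrac14\|D\|_F^2+\lambda\Sigma\le\frac Q8+\sum_{-h<s\le h}\ \sum_{\text{level }s}\bar\mu_\tau\|S^\tau\|_F^2 . \tag{8}
$$

In particular, $\|D\|_F^2\lesssim\lambda TL$ and $\Sigma\lesssim TL$.

At level $-h$,

$$
\tfrac14\|D^\tau\|_F^2\ge\tfrac14(1-\mu_\tau)^2\|S^\tau\|_F^2\ge(\tfrac14-\bar\mu_\tau)\|S^\tau\|_F^2 .
$$

So (8) also shows that the sum of $\bar\mu_\tau\|S^\tau\|_F^2$ over the levels $|s|\le h$ is at least $Q/8\gtrsim\lambda TL$. Each of these levels has at most $2L$ tiles, and $\bar\mu_\tau\le2$. Hence some level $s_*$ with $|s_*|\le h$ contains at least $c_\gamma L$ tiles with $|\mu_\tau|\ge c_\gamma$. Call these tiles *good*.

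**Step 3: rank.** Define a $P\times P$ matrix $\nu$ by $\nu_\tau=2^{(1-\gamma)s/2}\mu_\tau$. Since $S$ has rank one and $s$ is additive in $\alpha$ and $\beta$, this matrix has the form $X^\top\widehat SW$. Thus $\operatorname{rank}(\nu)\le\operatorname{rank}(\widehat S)$.

For $s\ge0$, (7) gives $\sum_{\text{level }s}|\nu_\tau|^{1/2}\lesssim L2^{-(1-\gamma)s/4}$. For $s<0$, the bound on $\|D\|_F$ gives $\sum_{\text{level }s}(|\mu_\tau|-1)_+^2\lesssim L2^{-(1-2\gamma)s}$. Hölder's inequality and $n_s\lesssim L(1+|s|)$ then give

$$
\sum_{\text{level }s}|\nu_\tau|^{1/2}\lesssim L(1+|s|)\big(2^{(1-\gamma)s/4}+2^{\gamma s/4}\big).
$$

For every integer $g\ge1$, the levels with $|s|\ge g/2$ therefore contribute at most $C_\gamma L2^{-c_\gamma g}$ to $\sum_\tau|\nu_\tau|^{1/2}$.

Take $g>2h$. At least $c_\gamma L/g$ good tiles have the same value of $\alpha$ modulo $g$. Form the square submatrix of $\nu$ with these tiles on its diagonal. Its diagonal entries have modulus at least $c_\gamma$, and its other entries lie at levels with $|s|\ge g/2$.

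A row that is not strictly diagonally dominant contributes at least $c_\gamma^{1/2}$ to the off-diagonal sum of square roots. So there are at most $C_\gamma L2^{-c_\gamma g}$ such rows. For large $g$, depending only on $\gamma$, this is at most half of all rows. Deleting them and the matching columns leaves a strictly diagonally dominant, hence invertible, matrix of order at least $c_\gamma L/(2g)$.

**Step 4: upper bound.** Let $E=0$. By Section A.3, $\widehat U_{\mathcal G_i,:}=(x_{\mathcal G_i}/\|x_{\mathcal G_i}\|_2)z_i^\top$, where $z_i$ minimizes

$$
\tfrac12\big\|\,\|x_{\mathcal G_i}\|_2\,y-\widehat Vz\big\|_2^2+\lambda\|z\|_1 .
$$

The fitted value $\widehat Vz_i$ is unique by strict convexity of the loss, so it depends on $i$ only through $\|x_{\mathcal G_i}\|_2$. These fitted values span the row space of $\widehat S$. In the stated case there are at most $1+\log_2p$ of them. $\diamond$

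### A.5 Proof of Proposition 5

**Upper bound.** We prove the bound $32p^{1/(5d)}$ without using $q\le p$. Transposing then gives the claim.

Write $Y=xy^\top$, $a_i=\|x_{\mathcal G_i}\|_2$ and $b_j=\|y_{\mathcal H_j}\|_2$, and discard the groups where these vanish. Take any $(U,V)$, with any number of columns and objective value $F$. Let $\zeta_j=\sum_l\|v_{\mathcal H_j,l}\|_2/b_j$. Let $\xi_i$ be $\sum_l\|u_{\mathcal G_i,l}\|_2/a_i$ rounded up to an integer power of two, leaving zero unchanged.

Block $(i,j)$ of $UV^\top$ has Frobenius norm at most $\xi_i\zeta_ja_ib_j$. With $\ell_i=\sum_{j:\,\xi_i\zeta_j\le1/2}b_j^2$, it follows that

$$
F\ge\tfrac18\sum_ia_i^2\ell_i+\tfrac\lambda2\sum_ia_i\xi_i+\lambda\sum_jb_j\zeta_j. \tag{9}
$$

Order the row groups so that $\xi_i$ is nonincreasing; then $\ell_i$ is nondecreasing. Put $A_k=\sum_{i\le k}a_i$, $B_k=\sum_{i\ge k}a_i^2$ and $g=2p^{1/(5d)}$. Starting with $s_1=1$, form intervals $[s_h,e_h]$ as follows.

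- Let $k_h$ be the largest index with $B_{k_h}\ge B_{s_h}/g$.
- Let $e_h$ be the largest index with $A_{e_h}\le g^2A_{k_h}$.
- Stop if $e_h=p$. Otherwise set $s_{h+1}=e_h+1$.

By maximality, consecutive intervals satisfy

$$
A_{k_{h+1}}>g^2A_{k_h},\qquad B_{s_{h+1}}\le B_{k_h+1}<B_{s_h}/g. \tag{10}
$$

There are at most $d$ intervals. Otherwise, (10) gives $B_1\le2(B_1-B_{k_1+1})\le2A_{k_1}^2$, and the Cauchy–Schwarz inequality gives

$$
\tfrac34g^{2d}A_{k_1}\le A_p-A_{k_d}\le\sqrt{pB_{k_d+1}}\le\sqrt{2pg^{-d}}\,A_{k_1}.
$$

This says $g^{5d}\le32p/9$, contrary to the choice of $g$.

Define $Z$ by keeping, in interval $h$, the blocks of $Y$ with $\xi_{k_h}\zeta_j>1/2$. Set $k_h=p+1$ beyond the last interval. By (10), $B_{k_{h+2}}\le B_{k_h}/2$, so

$$
\tfrac12\|Y-Z\|_F^2\le\frac g2\sum_h\ell_{k_h}B_{k_h}\le g\sum_h\ \sum_{k_h\le i<k_{h+2}}a_i^2\ell_i\le2g\sum_ia_i^2\ell_i .
$$

Intervals with the same positive value of $\xi_{k_h}$ keep the same columns. Merge them into one factor, indexed by the last such $h$. With $\beta_h=\sum_{j:\,\xi_{k_h}\zeta_j>1/2}b_j$, twice the cost of this factor is at most

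$$
2g\sqrt{A_{k_h}\beta_h}\le g\,(\xi_{k_h}A_{k_h}+\beta_h/\xi_{k_h}).
$$

By (10), $A_{k_h}\le\frac43(A_{k_h}-A_{k_{h-1}})$, where $A_{k_0}=0$. Hence the terms $\xi_{k_h}A_{k_h}$ sum to at most $\frac43\sum_ia_i\xi_i$. After merging, the values $1/\xi_{k_h}$ are distinct powers of two, and those whose factor includes column group $j$ are below $2\zeta_j$. Hence the terms $\beta_h/\xi_{k_h}$ sum to at most $4\sum_jb_j\zeta_j$.

Comparing with (9) gives $F_d^*\le16gF$. Taking the infimum over $(U,V)$ proves the bound.

**Lower bound.** Let $g=\lfloor(q/2)^{1/(5d)}\rfloor$. If $g<2$, the claimed bound is below one and there is nothing to prove.

Otherwise, form tiers $\alpha=0,\dots,d$ on each side, with tier $\alpha$ containing $g^{5\alpha}$ groups. Let $Y=xy^\top$, where $x$ and $y$ have group norms $g^{-3\alpha}$ on tier $\alpha$ and vanish on unused groups. For $\tau=(\alpha,\beta)$,

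$$
\|Y^\tau\|_F^2=g^{-(\alpha+\beta)},\qquad\|Y^\tau\|_\square=g^{2(\alpha+\beta)}.
$$

Take $\lambda=g^{-2d-1}$. Keeping the tiles with $\alpha+\beta\le d$ uses $d+1$ factors, each of cost at most $\sqrt{4/3}\,g^d$, and leaves loss at most $dg^{-d-1}$. Thus $F_\infty^*\le4(d+1)g^{-d-1}$.

Suppose a matrix $A$ has objective value at most $g^{-d}/10$, and put $\mu_\tau=\langle Y^\tau,A^\tau\rangle/\|Y^\tau\|_F^2$. The loss gives $\sum_{\alpha+\beta\le d}(\mu_\tau-1)^2\le1/5$. The penalty and Lemma 1 give

$$
\sum_{\alpha+\beta>d}|\mu_\tau|\le g^{-2(d+1)}\|A\|_\square\le1/400 .
$$

So the matrix $(\mu_\tau)$ is at Frobenius distance less than $1/2$ from the indicator matrix of $\{\alpha+\beta\le d\}$. The inverse of that indicator matrix is, up to a permutation, bidiagonal with entries $\pm1$. Its smallest singular value is therefore at least $1/2$. Hence $\operatorname{rank}(A)\ge\operatorname{rank}(\mu_\tau)=d+1$.

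We conclude that $F_d^*>g^{-d}/10$, so $F_d^*/F_\infty^*\ge g/\{40(d+1)\}$. Finally, $g\ge q^{1/(5d)}/2$. $\diamond$

### A.6 Supporting lemmas

**Lemma 1.**

1. *Let $A^1,\dots,A^k$ be restrictions of $A$ to rectangles of blocks that have pairwise disjoint rows and pairwise disjoint columns. Then $\sum_h\|A^h\|_\square^{1/2}\le\Phi(A)$. In particular, $\|A\|_\square\le\Phi(A)^2$.*
2. *With unit weights and $S$ of rank one, $\Phi_d(S)^2=\|S\|_\square\ge\|S\|$. Moreover, $\|A\|_\square\ge\|S\|_\square-\sqrt{pq}\,\|A-S\|_F$ for every $A$.*
3. *With unit weights, $|\langle B,A\rangle|\le\|A\|_\square\max_{i,j}\|B_{ij}\|$.*

**Proof.** For part 1, let $A=\sum_lu_lv_l^\top$, and let $u_l^h,v_l^h$ be the restrictions to rectangle $h$. Then $\|A^h\|_\square^{1/2}\le\sum_l(\|u_l^h\|_{\mathcal G}\|v_l^h\|_{\mathcal H})^{1/2}$. Sum over $h$ and apply the Cauchy–Schwarz inequality for each $l$.

The first claim of part 2 follows from part 1 by using one factor. For the second, sum $\|A_{ij}\|_*\ge\|S_{ij}\|_F-\|A_{ij}-S_{ij}\|_F$ over blocks, noting that $\|S_{ij}\|_F=\|S_{ij}\|_*$. Part 3 is trace duality in each block. $\diamond$

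**Lemma 2.** *Under Assumption 1, the following hold with probability at least $1-Ce^{-cM}$.*

1. *For all $A=Z+B$ with $\operatorname{rank}(Z)\le2$,*
$$\langle E,A\rangle\le C\sqrt m\,\|A\|_F+C\{\lambda_0\Phi(B)\|A\|_F\}^{2/3}.$$
*In particular, $\|E\|\le C\sqrt m$.*
2. *For all $A$, $\langle E,A\rangle\le C\{\lambda_0\Phi(A)\|A\|_F\}^{2/3}$.*
3. *Every column of $E$ has norm at least $\frac34\sqrt m$.*

**Proof.** We use three standard facts (Vershynin, 2018, Chapters 5 and 7).

- A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- By Sudakov's inequality, a bounded set $\mathcal B$ can be covered by at most $\exp\{C(\mathbb E\sup_{R\in\mathcal B}\langle E,R\rangle)^2\}$ Frobenius balls of radius one.

Let $W=\max_{i,j}\|E_{ij}\|$. Since $pq\le e^{2M}$, a union bound gives $\mathbb P(W>2\sqrt M+t)\le e^{2M-t^2/2}$. Thus $\mathbb EW\le C\sqrt M$, and $W\le5\sqrt M$ with probability at least $1-e^{-M}$.

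For each integer $k\ge1$, define

$$
\mathcal B_k=\{R:\|R\|_\square\le\sqrt{kp}\},\qquad \mathcal K_k=\{X+R:\ \operatorname{rank}(X)\le k+2,\ R\in\mathcal B_k,\ \|X+R\|_F\le1\}.
$$

The two terms $X$ and $R$ may be large and nearly cancel, so we cannot bound them separately. Instead we cover $\mathcal B_k$ first. By Lemma 1.3, its Gaussian width is at most $\sqrt{kp}\,\mathbb EW\le C\sqrt{km}$, so it is covered by $e^{Ckm}$ unit balls.

Fix one decomposition of each element of $\mathcal K_k$. Partition $\mathcal K_k$ according to a ball containing $R$, and fix a representative in each nonempty class. These choices do not depend on $E$. If $A=X+R$ has representative $A'=X'+R'$, then $\|X-X'\|_F\le\|A-A'\|_F+\|R-R'\|_F\le4$. Therefore

$$
\langle E,A\rangle\le\langle E,A'\rangle+4\sqrt{2k+4}\,\|E\|+2\sqrt{kp}\,W .
$$

There are at most $e^{Ckm}$ representatives, each of norm at most one, so the maximum of the first term has expectation at most $C\sqrt{km}$. The other two terms satisfy the same bound in expectation. By concentration and a union bound over $k$, with probability at least $1-2e^{-m}$,

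$$
\sup_{A\in\mathcal K_k}\langle E,A\rangle\le C\sqrt{km}\quad\text{for all }k\ge1. \tag{11}
$$

For part 1, we may assume $\|A\|_F=1$ by homogeneity. Take any factorization of $B$, with total cost $\sigma$. After its $k$ most costly factors are removed, the remainder has $\|\cdot\|_\square$ norm at most $\sum_{l>k}t_l^2\le\sigma^2/k$. Hence $A\in\mathcal K_k$ for $k=1+\lfloor\sigma^{4/3}p^{-1/3}\rfloor$. Now (11) gives

$$
\langle E,A\rangle\le C\sqrt m\,(1+\sigma^{2/3}p^{-1/6})=C\sqrt m+C(\lambda_0\sigma)^{2/3}.
$$

Take the infimum over factorizations.

For part 2, again let $\|A\|_F=1$, and put $\sigma=\Phi(A)$. If $\sigma^2\ge\sqrt p$, then $\sqrt m\le(\lambda_0\sigma)^{2/3}$, and part 1 applies with $Z=0$. Otherwise, Lemma 1 gives $\langle E,A\rangle\le W\sigma^2\le5(\lambda_0\sigma)^{2/3}$.

Part 3 follows from $\mathbb P(\chi_m^2<9m/16)\le e^{-cm}$ and a union bound over the $n\le m$ columns. $\diamond$
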